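# Constructive Characterization of Shallow Approximation in Infinite Dimensions via a Dimension-Free Kronecker Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integral representations show that certain maps on a Hilbert space have small one-hidden-layer approximants. They do not tell us whether a given target has one. For Gaussian inputs and mean-square error, we answer this question through the singular values of the kernel $f((x+y)/\sqrt2)$. The main result is a stable, dimension-free form of Kronecker's theorem. If this kernel is within $\delta$ of rank $r$, then $f$ is within $\delta+\varepsilon$ of a sum of $(r/\varepsilon)^{O(1)}$ plane waves, each multiplied by a polynomial of degree $O(\log(r/\varepsilon))$. For Gaussian Sobolev targets and every trace-class covariance, any Lipschitz non-polynomial activation then attains this error with width and weights at most $(r/\varepsilon)^{O(\log(1/\varepsilon))}$. Conversely, approximation by $N$ arbitrary ridge functions forces approximate rank $O(N/\varepsilon^2)$. Rank and network size are polynomially equivalent exactly when the covariance eigenvalues decay exponentially. The network can be computed from values of the target at a cost polynomial in the size bound.

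**Keywords.** Shallow networks; operator learning; Gaussian measure; Hankel operator; inverse theorem; Föllmer drift.

**Mathematics Subject Classification (2020).** 41A30, 41A65, 47B35, 60G15, 68T07.

## 1. Introduction

We determine, up to a quasi-polynomial change of size, how large a shallow network must be to approximate a given map of a Gaussian input. The argument also locates the directions of such a network.

### 1.1 From integral representations to a criterion

Sonoda, Galimberti, Xu, Ishikawa and Ikeda [1] study networks
$$h(x)=\sum_{k=1}^n v_k\,\sigma(\langle a_k,x\rangle-b_k)\tag{1.1}$$
between Hilbert spaces. Their Gaussian-weighted ridgelet transform turns a regular spectral density into a coefficient measure, and sampling this measure gives the rate $n^{-1/2}$. A general target must first be replaced by one with such a density, and the cost of this replacement is not controlled. They identify a width–accuracy relation for general targets, and an algorithm for the coefficients, as missing.

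We obtain both in $L^2$ of the Gaussian input law. Our starting point is that a plane wave factorizes at a sum of two independent inputs. A short sum of plane waves therefore has a *Hankel kernel*
$$\mathsf Hf(x,y)=f\big((x+y)/\sqrt2\big)$$
of low rank. Kronecker's theorem gives an exact converse: kernels of finite rank come from exponential polynomials. Approximation theory needs a converse that tolerates errors and survives in infinite dimension.

### 1.2 Main results

Let $E_r(f)$ be the $L^2$ distance from $\mathsf Hf$ to the kernels of rank at most $r$. Targets may be Hilbert valued and are normalized in $L^4$.

**A dimension-free Kronecker theorem.** Every target satisfies
$$\Big\|f-\sum_{j=1}^J e^{i\langle a_j,\cdot\rangle}p_j\Big\|_2\le E_r(f)+\varepsilon,\qquad J\le(r/\varepsilon)^C,\qquad \deg p_j\le C\log(r/\varepsilon),$$
for suitable directions $a_j$ and polynomials $p_j$ (Theorem 3.6). The constant $C$ is absolute, and no smoothness is assumed. The case $r=1$ is an inverse theorem with polynomial bounds for the largest singular value (Corollary 3.7).

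**The width–accuracy relation.** Let $A_N(f)$ be the best error of networks whose width and weights total at most $N$. Let $R_N(f)\le A_N(f)$ be the best error of $N$ arbitrary ridge functions. For Gaussian Sobolev targets, Proposition 2.4 and Theorem 4.4 give
$$E_{N^2}(f)\le R_N(f)+N^{-1/2},\qquad A_N(f)\le E_r(f)+2\varepsilon\quad\text{if } N\ge(r/\varepsilon)^{C\log(1/\varepsilon)}.$$
Thus a large Hankel rank is, up to quasi-polynomial factors, the only obstruction to shallow approximation. The exponent of a logarithmic approximation rate is determined exactly (Corollary 4.5).

**Computation of the coefficients.** A randomized algorithm finds such a ReLU network from values of $f$, within a cost bound of the same form (Theorem 5.3). It finds directions by sampling the drift of a diffusion. The criterion $E_r(f)$ itself can be estimated at polynomial cost (Proposition 5.4).

**Sharpness.** A polynomial size bound holds if and only if the covariance eigenvalues decay exponentially (Theorem 6.2). For stretched-exponential decay, the optimal exponent of $r/\varepsilon$ has order $\log\log(1/\varepsilon)$.

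**Scope.** Errors are measured in mean square, whereas [1] also treats uniform errors on compact sets. For power-law covariances we leave a gap between the exponents $\log\log(1/\varepsilon)$ and $\log(1/\varepsilon)$. The sharpness results concern size, including weights. The algorithm chooses its evaluation points and uses exact real arithmetic. We have not optimized the constants, which are large.

### 1.3 Related work

Barron's theorem [2] is a sufficient condition for efficient approximation. In fixed dimension the ReLU variation norm has an exact formula [3]. For Hilbert inputs, Yang and Shi [4] identify the linear maps in the variation space, and Cao et al. [5] prove Barron regularity for a class of elliptic solution operators. Our question concerns the best approximants of an arbitrary target.

The closest structural result is the theory of Hankel forms on the Fock space of $\mathbb C^d$ by Janson, Peetre and Rochberg [6], whose estimates depend on $d$. Rank as a lower bound is a familiar method [7], and Proposition 2.4 is an instance of it. Other lower bounds for shallow networks are developed in [8]. The contribution here is the converse. Conclusions of the form "character times low-degree function" appear in the inverse theorems of Bhangale, Khot and Minzer for finite product spaces [9]. We are not aware of an earlier Gaussian theorem with dimension-free polynomial bounds.

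Our proof uses the Hellinger process [10] and the Föllmer drift, which Eldan and Mikulincer used for the stability of the Shannon–Stam inequality [11]. Lemma 3.3 is a case of complex hypercontractivity, proved by the usual martingale interpolation [12, 13]. Our example rests on the known facts that determinants have few partial derivatives [7] and large nuclear norm [14].

With queries, exact finite ReLU networks can be learned in polynomial time [15]. The same holds for finite ridge sums with separated directions and very small uniform noise [16]. For misspecified targets, the learners of [17] take time exponential in a power of $1/\varepsilon$. Our preprocessing adapts tensor-train truncation [18], the agnostic matrix-product learner of [19], and the paired queries of the Goldreich–Levin method [20]. Tensor trains are also used for positive ReLU networks in [21]. The new algorithmic step is the extraction of directions from the tensor train.

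### 1.4 Notation and organization

The input space $\mathcal H$ is real, the output space $\mathcal Y$ is complex, and both are separable Hilbert spaces. The input law $\mu$ is centred Gaussian with covariance $Q$, where
$$Qe_j=q_je_j,\qquad q_1\ge q_2\ge\dots>0,\qquad \textstyle\sum_jq_j\le1.$$
The coordinates $x_j=\langle x,e_j\rangle/\sqrt{q_j}$ are independent standard normal variables. We identify functions of the first $d$ coordinates with functions on the standard Gaussian space $(\mathbb R^d,\gamma_d)$.

The dot product is bilinear. For $\xi\in\mathbb R^d$ put
$$\chi_\xi(x)=e^{i\xi\cdot x},\qquad Fg(\xi)=\mathbb E[g\chi_{-\xi}].$$
This is the weighted Fourier transform of [1], at the direction $\sum_j\xi_jq_j^{-1/2}e_j$.

The normalized Hermite polynomials are $h_\nu$, and $P_L$ is the orthogonal projection onto degree at most $L$. Polynomials of degree at most $L$ satisfy $\|p\|_4\le3^{L/2}\|p\|_2$ [22]. Bounds from $L^2$ to $L^q$, $q\ge2$, extend to $\mathcal Y$-valued functions by Minkowski's inequality. The constant $C$ may change between occurrences. It is absolute, except for a dependence on $\sigma$ in statements about networks.

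Section 2 defines the approximation quantities. Section 3 proves the Kronecker theorem, and Section 4 converts it into network bounds. Section 5 gives the algorithm, Section 6 the examples, and Section 7 the remaining questions.

## 2. Networks and Hankel kernels

This section introduces the three errors to be compared and proves the elementary direction of the comparison. Fix a real, globally Lipschitz, non-polynomial activation $\sigma$.

**Definition 2.1 (Network and ridge errors).** The *size* of (1.1) is $n+\sum_k(\|v_k\|+\|a_k\|+|b_k|)$. We let $A_N(f)$ be the $L^2(\mu;\mathcal Y)$ distance from $f$ to networks of size at most $N$. We let $R_N(f)$ be its distance to sums of $N$ square-integrable functions $\phi_k(\langle a_k,x\rangle)$, with arbitrary profiles $\phi_k:\mathbb R\to\mathcal Y$.

**Definition 2.2 (Hankel error).** The map $\mathsf H$ is an isometry from $L^2(\mu;\mathcal Y)$ into $L^2(\mu)\otimes L^2(\mu;\mathcal Y)$. Write the singular value decomposition as
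$$\mathsf Hf=\sum_i u^i\otimes v^i,\tag{2.1}$$
with $v^i$ orthonormal, $u^i$ orthogonal, and $s_i(f)=\|u^i\|_2$ nonincreasing. Then $E_r(f)=(\sum_{i>r}s_i(f)^2)^{1/2}$.

For network bounds we use the normalized Gaussian Sobolev class
$$\mathcal W=\Big\{f:\ \|f\|_4\le1,\ \sum_j\|\partial_{e_j}f\|_2^2\le1\Big\}.$$
It contains a multiple of every Lipschitz functional. If $\operatorname{tr}Q^{1/2}<\infty$, Lipschitz operators are covered by passing to $f\circ Q^{1/4}$ and the covariance $Q^{1/2}$, and normalizing.

**Lemma 2.3 (Truncation).** *Put $f_d=\mathbb E[f\mid x_1,\dots,x_d]$. Then $f_d\to f$ in $L^2$, $\|f_d\|_4\le\|f\|_4$, and $E_r(f_d)\le E_r(f)$. For $f\in\mathcal W$,*
$$\|f-f_d\|_2^2\le q_{d+1},\qquad \|f-P_{K-1}f\|_2^2\le1/K.$$

*Proof.* The first two claims are properties of conditional expectation. The kernel $\mathsf Hf_d$ is obtained from $\mathsf Hf$ by applying the same orthogonal projection to each factor. This increases neither rank nor distance. If $f=\sum f_\nu h_\nu$, the derivative condition reads $\sum_\nu\|f_\nu\|^2\sum_j\nu_j/q_j\le1$, which gives both estimates. ∎

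**Proposition 2.4 (Ridge approximation forces low rank).** *For $f\in\mathcal W$ and integers $N,K\ge1$,*
$$E_{NK}(f)\le R_N(f)+K^{-1/2}.$$

*Proof.* The projection $P_{K-1}$ sends a ridge function with direction $a$ to a polynomial of degree below $K$ in $\langle a,x\rangle$. By the binomial formula, its Hankel kernel has rank at most $K$. For a sum $h$ of $N$ ridge functions we obtain
$$E_{NK}(f)\le\|f-P_{K-1}h\|_2\le K^{-1/2}+\|f-h\|_2.\qquad∎$$

## 3. The dimension-free Kronecker theorem

We first prove a stability theorem for probability densities. We then apply it to the Bargmann transforms of the singular functions in (2.1). This finds the frequencies, and hypercontractivity bounds the degrees.

### 3.1 Drifts and Gaussian overlap

Let $B$ be a standard Brownian motion in $\mathbb R^n$. For a progressively measurable $b$ with $\int_0^1|b_t|^2dt<\infty$ almost surely, put
$$\mathcal E(b)=\exp\Big(\int_0^1b_t\cdot dB_t-\frac12\int_0^1|b_t|^2dt\Big).$$
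This is the endpoint of a positive local martingale, so $\mathbb E\mathcal E(b)\le1$.

Suppose that $\phi^2$ is a probability density with respect to $\gamma_n$. Suppose also that it is a polynomial, or that it is smooth, bounded away from zero, and bounded with bounded derivatives. Itô's formula then gives the Föllmer representation
$$\phi(B_1)^2=\mathcal E(b),\qquad b_t=\nabla\log m_t(B_t),\qquad m_t(x)=\mathbb E\,\phi(x+B_{1-t})^2.\tag{3.1}$$

**Lemma 3.1 (Overlap and distance between drifts).** *Let $Z=\mathcal E(b)$ and $Z'=\mathcal E(b')$ have mean one. Put $I=\int_0^1|b_t-b'_t|^2dt$ and $\eta=\mathbb E\sqrt{ZZ'}$. Let $\mathbb P_Z$ be the probability with density $Z$. Then*

(i) $\mathbb P_Z\big(I\le8\log(2/\eta)\big)\ge\eta^2/4$;

(ii) $\mathbb P_Z(I\le t)^2\le\eta\,e^{3t/8}$ *for every $t\ge0$.*

*Proof.* For every real $\theta$,
$$Z^\theta Z'^{\,1-\theta}=\mathcal E\big(\theta b+(1-\theta)b'\big)\,e^{-\theta(1-\theta)I/2}.$$
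Taking $\theta=1/2$ shows that the event $I>8\log(2/\eta)$ contributes at most $\eta/2$ to $\mathbb E\sqrt{ZZ'}$. Cauchy–Schwarz on its complement gives (i).

Taking $\theta=3/2$ gives $\mathbb E[Z^{3/2}Z'^{-1/2};I\le t]\le e^{3t/8}$. Now apply Cauchy–Schwarz to $Z=(ZZ')^{1/4}(Z^{3/2}Z'^{-1/2})^{1/2}$ to obtain (ii). ∎

The Kac–Bernstein theorem says that independent vectors with independent sum and difference are Gaussian. The next result is a version in which the difference is standard Gaussian and only a small overlap is assumed. For $\phi\ge0$ on $\mathbb R^n$, define
$$\omega(\phi)=\sup_{m\in\mathbb R^n}\int\phi(x)\,e^{m\cdot x/2-|m|^2/4}\,\gamma_n(dx).$$
This is the largest Hellinger overlap of $\phi^2\gamma_n$ with a translate of $\gamma_n$.

**Proposition 3.2 (Stable Kac–Bernstein inequality).** *Let $\phi,\psi,\vartheta\ge0$ have $L^2(\gamma_n)$ norms at most one. For independent $X,Y\sim\gamma_n$,*
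$$\mathbb E\Big[\vartheta\Big(\frac{X+Y}{\sqrt2}\Big)\phi(X)\psi(Y)\Big]\le2\,\omega(\phi)^{1/10}.$$

*Proof.* By scaling and $L^2$ continuity, we may assume that the three functions have norm one and satisfy the smoothness conditions for (3.1). Call the left side $\eta$. For independent Brownian motions $B,B'$, take
$$Z=\phi(B_1)^2\psi(B_1')^2,\qquad Z'=\vartheta\big((B_1+B_1')/\sqrt2\big)^2.$$
The drift of $Z$ is $(b_t,b'_t)$, where $b$ depends only on $B$ and $b'$ only on $B'$. The drift of $Z'$ has two equal components $(c_t,c_t)$. Since $|b-c|^2+|b'-c|^2\ge|b-b'|^2/2$, Lemma 3.1(i) gives
$$\mathbb P_Z\Big(\int_0^1|b_t-b'_t|^2dt\le16\log(2/\eta)\Big)\ge\eta^2/4.$$

The paths $B$ and $B'$ remain independent under $\mathbb P_Z$. By Fubini, we can fix a path of $B'$ and keep this bound. The process $b'$ then becomes a bounded deterministic function $\beta$. Lemma 3.1(ii), applied to $\phi(B_1)^2$ and $\mathcal E(\beta)$, yields
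$$\mathbb E\big[\phi(B_1)\sqrt{\mathcal E(\beta)}\big]\ge(\eta/2)^4(\eta/2)^6.$$
With $m=\int_0^1\beta_t\,dt$, we have $\mathbb E[\mathcal E(\beta)\mid B_1]=e^{m\cdot B_1-|m|^2/2}$. Conditional Jensen therefore bounds the left side by $\omega(\phi)$. ∎

### 3.2 Estimates in the Fock space

Let $\lambda(dz)=\pi^{-d}e^{-|z|^2}dz$ on $\mathbb C^d$. The Bargmann transform
$$\mathcal Bu(z)=\mathbb E\big[u(x)e^{z\cdot x-z\cdot z/2}\big]$$
sends $h_\nu$ to $z^\nu/\sqrt{\nu!}$. It is unitary from $L^2(\gamma_d)$ onto the Fock space, which consists of the entire functions in $L^2(\lambda)$. Let $\Pi$ be the orthogonal projection onto this space. Put
$$k_\alpha(z)=e^{z\cdot\bar\alpha-|\alpha|^2/2},\qquad D_\alpha\Phi(z)=k_\alpha(z)\Phi(z-\alpha).$$
The measure $|k_\alpha|^2\lambda$ is $\lambda$ translated by $\alpha$. Hence $D_\alpha$ is unitary on $L^2(\lambda)$, and it commutes with $\Pi$.

For scalar $u$ and $\mathcal Y$-valued $v$, write $u\diamond v=\mathsf H^*(u\otimes v)$. This is the conditional expectation of $u(x)v(y)$ given $(x+y)/\sqrt2$. The definitions give
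$$\begin{aligned}
\mathcal B(\mathsf Hg)(z,w)&=\mathcal Bg\big((z+w)/\sqrt2\big),&
\mathcal B(u\diamond v)(z)&=\mathcal Bu(z/\sqrt2)\,\mathcal Bv(z/\sqrt2),\\
\mathcal B(\chi_\xi u)&=D_{-i\xi}\mathcal Bu,&
(\chi_\xi u)\diamond(\chi_\xi v)&=\chi_{\sqrt2\xi}\,(u\diamond v).
\end{aligned}\tag{3.2}$$
We also use Janson's inequality [23]: for $V$ in the Fock space and $0<\rho\le1$,
$$\|V(\rho\,\cdot)\|_{L^{2/\rho^2}(\lambda)}\le\|V\|_{L^2(\lambda)}.\tag{3.3}$$

**Lemma 3.3 (The dilated projection).** *For $\rho^2=3/5$ and $\Phi\in L^5(\lambda)$,*
$$\|(\Pi\Phi)(\rho\,\cdot)\|_5\le\|\Phi\|_5.$$

*Proof.* By density and Fatou's lemma, it suffices to treat a polynomial $\Phi(z,\bar z)$. Regard its arguments as independent variables $s,s'$, and put $\Psi_t=\exp((1-t)\nabla_s\cdot\nabla_{s'})\Phi$. A check on monomials gives $\Psi_0(z,0)=\Pi\Phi(z)$.

Let $Z,Z'$ be independent complex Brownian motions with law $\lambda$ at time one. Define
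$$h=\Psi_t(Z_t+\rho Z'_{t'},\overline{Z_t}),\qquad \Theta(t,t')=\mathbb E|h|^5.$$
Then $h$ is a martingale in each time variable. Let $A$ and $A'$ be $\nabla_s\Psi_t$ and $\nabla_{s'}\Psi_t$ at the same point, multiplied by $\bar h/|h|$ (by $1$ if $h=0$). Put $S_\pm=A\pm\overline{A'}$. Itô's formula gives the continuous derivatives
$$\partial_t\Theta=\tfrac54\mathbb E\,|h|^3\big(4|S_+|^2+|S_-|^2\big),\qquad
\partial_{t'}\Theta=\tfrac54\mathbb E\,|h|^3\,5\rho^2|A|^2.$$
Since $2A=S_++S_-$, Cauchy–Schwarz gives
$$4|S_+|^2+|S_-|^2\ge\tfrac{16}5|A|^2\ge5\rho^2|A|^2.$$
Thus $\Theta(t,1-t)$ is nondecreasing. The inequality $\Theta(0,1)\le\Theta(1,0)$ is the claim. ∎

**Lemma 3.4 (Centres are almost imaginary).** *For $u\in L^4(\gamma_d)$ and $U=\mathcal Bu$,*
$$\int|Uk_\alpha|\,d\lambda\le\|u\|_4\,e^{-|\operatorname{Re}\alpha|^2/5}.$$

*Proof.* By Plancherel's identity in $\operatorname{Im}z$, the marginal of $|U|^2\lambda$ in $p=\operatorname{Re}z$ has density
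$$\pi^{-d}\int|u(x)|^2e^{-|x|^2/2-|x-2p|^2/2}\,dx.$$
Hence, for $t\in\mathbb R^d$,
$$\int|U|^2e^{2t\cdot\operatorname{Re}z}d\lambda=e^{|t|^2/2}\,\mathbb E[|u|^2e^{t\cdot x}]\le e^{3|t|^2/2}\|u\|_4^2.$$
Also $\int|k_\alpha|^2e^{-2t\cdot\operatorname{Re}z}d\lambda=e^{|t|^2-2t\cdot\operatorname{Re}\alpha}$. Apply Cauchy–Schwarz with $t=\frac25\operatorname{Re}\alpha$. ∎

### 3.3 Decomposition into modulated polynomials

**Proposition 3.5 (Decomposition of one rank-one term).** *Let $\|u\|_4\le1$, $\|v\|_2\le1$, $0<\eta\le1/2$, and $\tau=(\eta/2)^{10}$. We can write $u=u_0+\dots+u_J$ with $J\le4\tau^{-2}$ and $\|u_0\diamond v\|_2\le\eta$, so that the following holds for each $j\ge1$:*
$$\|u_j\|_2\le1,\qquad\langle u,u_j\rangle\ge\tau^2/4,$$
*and, for some $\xi_j\in\mathbb R^d$ and all $L$,*
$$\big\|(\mathrm{Id}-P_L)\big(\chi_{-\xi_j}(u_j\diamond v)\big)\big\|_2\le2\tau^{-5}(5/6)^{L/2}.\tag{3.4}$$

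*Proof.* *Step 1: selecting the pieces.* Put $U=\mathcal Bu$ and start with $\Omega=\mathbb C^d$. Whenever some $\alpha_j$ satisfies $\int_\Omega|Uk_{\alpha_j}|\,d\lambda>\tau$, remove from $\Omega$ the set
$$\Omega_j=\Omega\cap\{|U|\le(2/\tau)|k_{\alpha_j}|\}.$$
The rest of $\Omega$ contributes at most $(\tau/2)\|U\|_2^2\le\tau/2$ to this integral. Hence $\|U1_{\Omega_j}\|_2\ge\tau/2$. The sets are disjoint, so the procedure stops after at most $4\tau^{-2}$ steps.

Let $\Omega_0$ be the remaining set, and put $u_j=\mathcal B^{-1}\Pi(U1_{\Omega_j})$. Then $\sum u_j=u$, $\|u_j\|_2\le1$, and $\langle u,u_j\rangle=\|U1_{\Omega_j}\|_2^2$.

*Step 2: the remainder.* Let $\|g\|_2\le1$. The function $\mathcal B(\mathsf Hg)$ lies in the Fock space, so we may omit $\Pi$ when pairing with it. By (3.2),
$$|\langle g,u_0\diamond v\rangle|\le\iint\Big\|\mathcal Bg\Big(\frac{z+w}{\sqrt2}\Big)\Big\|\,|U1_{\Omega_0}|(z)\,\|\mathcal Bv(w)\|\,\lambda(dz)\lambda(dw).$$
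Multiplication by $\sqrt2$ identifies $\lambda$ with $\gamma_{2d}$, and the stopping rule says that $\omega(|U|1_{\Omega_0})\le\tau$. By Proposition 3.2, the integral is at most $2\tau^{1/10}=\eta$.

*Step 3: the degree.* Fix $j\ge1$ and write $\alpha_j=a-i\xi$. Lemma 3.4 gives $e^{|a|^2}\le\tau^{-5}$. The function $\Phi=D_{i\xi}(U1_{\Omega_j})$ satisfies $|\Phi|\le(2/\tau)|k_a|$, so
$$\|\Phi\|_5\le(2/\tau)\,e^{3|a|^2/4}\le2\tau^{-5}.$$
Put $\xi_j=\sqrt2\xi$ and $V=\mathcal B(\chi_{-\xi}v)$. By (3.2), the Bargmann transform of $\chi_{-\xi_j}(u_j\diamond v)$ is
$$G(z)=(\Pi\Phi)(z/\sqrt2)\,V(z/\sqrt2).$$
Let $G_k$ be its homogeneous parts, and let $\rho^2=3/5$. Hölder's inequality, Lemma 3.3 and (3.3) give
$$\Big(\sum_k(6/5)^k\|G_k\|_2^2\Big)^{1/2}\le\|(\Pi\Phi)(\rho\,\cdot)\|_5\,\|V(\rho\,\cdot)\|_{10/3}\le2\tau^{-5}.$$
This implies (3.4). ∎

We now prove the central result.

**Theorem 3.6 (Dimension-free Kronecker theorem).** *Let $f\in L^4(\mu;\mathcal Y)$ with $\|f\|_4\le1$. Let $r\ge1$ and $0<\varepsilon\le1/2$. There are $J\le(r/\varepsilon)^C$ real frequencies $\xi_j$ and $\mathcal Y$-valued polynomials $p_j$, in finitely many coordinates, such that*
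$$\Big\|f-\sum_{j=1}^J\chi_{\xi_j}p_j\Big\|_2\le E_r(f)+\varepsilon$$
*and*
$$\deg p_j\le C\log(r/\varepsilon),\qquad\|p_j\|_2\le1,\qquad|\langle f,\chi_{\xi_j}p_j\rangle|\ge(\varepsilon/r)^C.\tag{3.5}$$
*The constant $C$ is absolute. If $f$ depends only on the first $d$ coordinates, so do all terms.*

*Proof.* By Lemma 2.3, at the price of an error $\varepsilon/2$, we may assume $f=f_d$. In (2.1) we have $u^i(x)=\mathbb E_y\langle\mathsf Hf(x,y),v^i(y)\rangle$. Cauchy–Schwarz and Jensen give $\|u^i\|_4\le\|f\|_4\le1$. Applying $\mathsf H^*$ to (2.1) gives
$$\Big\|f-\sum_{i\le r}u^i\diamond v^i\Big\|_2\le E_r(f).$$

Apply Proposition 3.5 to each term with $\eta=\varepsilon/(4r)$. Choose $L\le C\log(r/\varepsilon)$ so that the right side of (3.4) is at most $\eta\tau^2/8$. Discard the remainders. Replace each other piece $u^i_j\diamond v^i$, with its frequency $\xi$, by $\chi_\xi p$, where $p=P_L(\chi_{-\xi}(u^i_j\diamond v^i))$. There are at most $4r\tau^{-2}$ terms, and the added error is at most $r\eta+r\eta/2<\varepsilon/2$.

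Finally,
$$\langle f,u^i_j\diamond v^i\rangle=\langle\mathsf Hf,u^i_j\otimes v^i\rangle=\langle u^i,u^i_j\rangle\ge\tau^2/4.$$
Each term therefore has correlation at least $\tau^2/8$ with $f$. ∎

**Corollary 3.7 (Polynomial inverse theorem).** *Let $\|f\|_4\le1$ and $s_1(f)\ge\delta$, where $0<\delta\le1/2$. Then $|\langle f,\chi_\xi p\rangle|\ge\delta^C$ for some $\xi$ and some polynomial with $\|p\|_2\le1$ and $\deg p\le C\log(1/\delta)$. Conversely, for all $\xi$ and $p$,*
$$|\langle f,\chi_\xi p\rangle|\le2^{(\deg p)/2}s_1(f)\|p\|_2.$$

*Proof.* We have $\|f\|_2-E_1(f)\ge\delta^2/2$. The sum in Theorem 3.6 is therefore nonempty for $r=1$ and $\varepsilon=\delta^2/4$, and (3.5) gives the first claim. For the converse, (3.2) gives $\chi_\xi p=\chi_{\xi/\sqrt2}\diamond(\chi_{\xi/\sqrt2}\,\tilde p)$, where $\mathcal B\tilde p(z)=\mathcal Bp(\sqrt2z)$. ∎

## 4. Approximation by finite-width networks

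Each modulated polynomial can be synthesized from directions near its frequency. We draw these directions from a Gaussian scale mixture, as in [1], but translate the mixture to the frequencies found in Theorem 3.6.

### 4.1 A translated mixture of directions

For an integer $L\ge1$, put $s^2=L/(12(d+L))$. Let $T$ have density $1/(2\cosh(\pi t/2))$ on $\mathbb R$. Let $\nu_L$ be the law of $s\sqrt{(1+T^2)/2}\,X$, where $X\sim\gamma_d$ is independent of $T$.

**Lemma 4.1 (Spectral densities for polynomials).** *Put $B_L=(20(1+d/L))^L$. Let $p$ be a polynomial on $\mathbb R^d$ with $\deg p\le L$ and $\|p\|_2\le1$. For every $\delta>0$ there is $w$ such that*
$$\Big\|p-\int w(\zeta)\chi_\zeta\,\nu_L(d\zeta)\Big\|_2\le\delta,\qquad\|w\|_{L^2(\nu_L;\mathcal Y)}\le B_L/\delta.$$

*Proof.* Take $g\in L^2(\gamma_d;\mathcal Y)$ and $z=a+ib\in\mathbb C^d$. The entire function $\varphi(\theta)=\mathbb E[g\,e^{(\theta a+ib)\cdot x}]$ is bounded by $\|g\|_2e^{4|a|^2}$ on the strip $0\le\operatorname{Re}\theta\le2$. Harmonic measure at $1$ gives each boundary line mass $1/2$, and its imaginary part has the law of $T$. Subharmonicity of $\log\|\varphi\|$ and Jensen's inequality give
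$$\|\mathcal Bg(z)\|^2=e^{|b|^2-|a|^2}\|\varphi(1)\|^2\le e^{3|z|^2}\|g\|_2\,\mathbb E_T\|Fg(-Ta-b)\|.$$

Average over $z=sZ$ with $Z\sim\lambda$. The left side has mean at least $s^{2L}\|P_Lg\|_2^2$. The vector $-Ta-b$ has law $\nu_L$, and $\mathbb Ee^{6|z|^2}=(1-6s^2)^{-d}\le e^L$. By Cauchy–Schwarz,
$$|\langle g,p\rangle|^2\le B_L\|g\|_2\|Fg\|_{L^2(\nu_L)}\le\delta^2\|g\|_2^2+(B_L/\delta)^2\|Fg\|_{L^2(\nu_L)}^2.$$
Thus $\langle g,p\rangle$ is a functional of norm at most one on the space of pairs $(\delta g,(B_L/\delta)Fg)$. Its Riesz representation gives $p=\delta e+F^*w$, with $\|e\|_2\le1$ and $\|w\|\le B_L/\delta$. ∎

Now fix $f\in\mathcal W$, $r\ge1$ and $0<\varepsilon\le1/2$. Define
$$d=d(\varepsilon)=\#\{j:q_j>\varepsilon^2\},\qquad \ell=\log(r/\varepsilon),\qquad\Lambda=(2+d/\ell)^\ell.\tag{4.1}$$
Since $d\le\varepsilon^{-2}$, we have $(r/\varepsilon)^{1/2}\le\Lambda\le(r/\varepsilon)^{C\log(1/\varepsilon)}$. If $d=0$, then $f_d$ is constant and only the zero frequency is needed. We therefore assume $d\ge1$.

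Let $(\xi_j,p_j)_{j\le J}$ be given by Theorem 3.6 for $f_d$, with accuracy $\varepsilon/8$. Gaussian integration by parts along a unit vector $e$ parallel to $\xi_j$ gives
$$|\xi_j|\,|\langle f_d,\chi_{\xi_j}p_j\rangle|\le\|e\cdot\nabla f_d\|_2+\|(e\cdot x-e\cdot\nabla)p_j\|_2\le1+\sqrt{1+\deg p_j}.$$
Together with (3.5), this yields
$$|\xi_j|\le e^{C\ell}.\tag{4.2}$$

**Lemma 4.2 (Sampling near the frequencies).** *Let $\Xi\subset\mathbb R^d$ be a nonempty set of at most $e^{C_1\ell}$ points of norm at most $e^{C_1\ell}$. Suppose that each $\xi_j$ is within $\sqrt{C_1\ell}$ of $\Xi$. Draw $\zeta_1,\dots,\zeta_M$ independently from the uniform mixture $\nu$ of the translates of $\nu_L$ by $\Xi$.*

*There are choices $L\le C\ell$ and $M\le\Lambda^C$, independent of $f$, for which the following holds with probability at least $0.9$. All $|\zeta_i|\le\Lambda^C$, and some $c_i\in\mathcal Y$ satisfy*
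$$\sum_i\|c_i\|^2\le1,\qquad\Big\|f_d-\sum_ic_i\chi_{\zeta_i}\Big\|_2\le E_r(f)+\varepsilon/2.$$
*Here $C$ depends only on $C_1$.*

*Proof.* Write $\xi_j=\xi'_j+\theta_j$ with $\xi'_j\in\Xi$ and $|\theta_j|^2\le C_1\ell$. Replacing $\chi_{\theta_j}$ by its Taylor polynomial of degree $K-1$ changes $\chi_{\theta_j}p_j$ by at most
$$\|p_j\|_4\,\|(\theta_j\cdot x)^K\|_4/K!\le3^{(\deg p_j)/2}\big(2e|\theta_j|/\sqrt K\big)^K.$$
For a sufficiently large $L=\lceil C\ell\rceil$, the function $\chi_{\theta_j}p_j$ is therefore within $\varepsilon/(8J)$ of its projection $P_L(\chi_{\theta_j}p_j)$.

Apply Lemma 4.1 to this projection with $\delta=\varepsilon/(8J)$, and multiply by $\chi_{\xi'_j}$. Each translate of $\nu_L$ has density at most $|\Xi|$ with respect to $\nu$. Summing over $j$ gives $w$ with
$$\|w\|_{L^2(\nu)}\le\Lambda^C,\qquad\Big\|f_d-\int w(\zeta)\chi_\zeta\,\nu(d\zeta)\Big\|_2\le E_r(f)+3\varepsilon/8.$$

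Take $c_i=w(\zeta_i)/M$. Both $\mathbb E\sum\|c_i\|^2$ and the mean squared sampling error are at most $\|w\|^2/M$. Also $\mathbb E|\zeta_i|\le e^{C\ell}$. Markov's inequality proves all three assertions for a large enough $M\le\Lambda^C$. ∎

### 4.2 The width–accuracy relation

**Lemma 4.3 (Plane waves as networks).** *For $D\ge2$ and $|\omega|\le D$, the function $e^{i\omega t}$ is within $1/D$ in $L^2(\gamma_1)$ of a network of size at most $D^C$.*

*Proof.* We use the following case of [1, Theorems 5.4 and 5.10], with input space $\mathbb R$ and Lebesgue direction measure. If $\phi$ has a smooth compactly supported Fourier transform, then $\phi(t)=\int\sigma(at-b)\,\Gamma(da,db)$ for a finite complex measure $\Gamma$ with all moments finite.

Fix such a $\phi$ with $\int\phi(t)e^{-it}dt=1$. Then $e^{it}=\int\phi(t-c)e^{ic}dc$. Restricting to $|c|\le D'$ causes an error at most $C(1+|t|)/D'$. Take $D'=CD^2$, replace $t$ by $\omega t$, and insert the representation of $\phi$.

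The resulting integral network has error at most $1/(2D)$. Its variation and second parameter moment are at most $D^C$. Sampling $D^C$ neurons and applying Markov's inequality to the error and to the size completes the proof. ∎

**Theorem 4.4 (Low Hankel rank gives a small network).** *Let $f\in\mathcal W$, $r\ge1$ and $0<\varepsilon\le1/2$, and let $\Lambda$ be as in (4.1). Then*
$$A_N(f)\le E_r(f)+2\varepsilon\qquad\text{for all }N\ge\Lambda^C,$$
*where $C$ depends only on $\sigma$. In particular, $N\ge(r/\varepsilon)^{C\log(1/\varepsilon)}$ suffices for every $Q$.*

*Proof.* By (4.2), Lemma 4.2 applies with $\Xi=\{0,\xi_1,\dots,\xi_J\}$. Its coefficients satisfy $\sum\|c_i\|\le\sqrt M$. Use Lemma 4.3 to approximate each $\chi_{\zeta_i}$ within $\varepsilon/(2\sqrt M)$. A vector $\zeta\in\mathbb R^d$ corresponds to a direction in $\mathcal H$ of norm at most $|\zeta|/\varepsilon$, so the total size is at most $\Lambda^C$. Finally, $\|f-f_d\|_2\le\varepsilon$ by Lemma 2.3. ∎

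**Corollary 4.5 (Logarithmic rates).** *Let $f\in\mathcal W$ and $\beta>0$. If one of $E_n(f)$, $R_n(f)$, $A_n(f)$ is at most $(\log n)^{-\beta+o(1)}$ as $n\to\infty$, then so are the other two.*

*Proof.* We have $R_n\le A_n$ and $E_{n^2}\le R_n+n^{-1/2}$. To pass from $E$ to $A$, apply Theorem 4.4 with $\varepsilon=(\log n)^{-\beta}$ and $r=\lceil\exp(\log n/(\log\log n)^2)\rceil$. ∎

## 5. Computing the network

Lemma 4.2 requires the frequencies only to within $O(\sqrt\ell)$. We find them to this accuracy by applying Lemma 3.1 to a compressed form of the target.

An *evaluation* returns $f(x)$, where we prescribe the first $d$ coordinates and the others are drawn afresh from $\mu$. The cost counts evaluations, real arithmetic, elementary functions, Gaussian and uniform draws, and linear operations and inner products in $\mathcal Y$. Diagonalizing a Hermitian matrix is assigned polynomial cost.

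### 5.1 Locating frequencies

**Lemma 5.1 (Tensor-train compression).** *Let $f\in\mathcal W$, $d\ge1$ and $0<\kappa\le1$. At a cost polynomial in $d/\kappa$, one can compute*
$$\tilde f(x)=M_1(x_1)\cdots M_d(x_d)\,y,$$
*where the $M_j$ are polynomial matrices and $y$ is a column of vectors in $\mathcal Y$. Their dimensions and degrees are polynomial in $d/\kappa$. With probability at least $0.95$, we have $\|\tilde f\|_2\le2$ and*
$$\big\|\mathbb E[(f_d-\tilde f)\bar\varphi]\big\|\le6\kappa\tag{5.1}$$
*for every product $\varphi=\varphi_1(x_1)\cdots\varphi_d(x_d)$ of $L^2$ norm one.*

*Proof.* Project the values of $f$ onto the ball of radius $1/\kappa$. Let $g$ be the conditional expectation of the result given $x_1,\dots,x_d$. The $L^4$ bound gives $\|g-f_d\|_2\le\kappa$. Let $\mathcal V$ be the univariate polynomials of degree at most $K=\lceil\kappa^{-2}\rceil$. By Lemma 2.3, $g$ is within $2\kappa$ of $\mathcal V^{\otimes d}\otimes\mathcal Y$.

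Put $t=\kappa^2/d^2$ and $S_0=\mathbb C$. Given $S_{j-1}$, consider on $S_{j-1}\otimes\mathcal V$ the positive form
$$\mathcal Q_j(w)=\mathbb E_{x_{>j}}\big\|\mathbb E_{x_{\le j}}[g\bar w]\big\|^2.$$
Its trace is at most one. Its entries in an orthonormal basis are
$$\mathbb E\big[\langle g(X,X''),g(X',X'')\rangle\,\overline{w(X)}\,w'(X')\big],$$
where $X,X'\sim\gamma_j$ and $X''\sim\gamma_{d-j}$ are independent. Two evaluations give an unbiased estimate of an entry, with second moment at most $\kappa^{-4}$.

Using fresh evaluations, compute a Hermitian estimate within $t$ in operator norm. Let $S_j$ be spanned by its eigenvectors with eigenvalue at least $2t$. Then $\dim S_j\le1/t$, and $\mathcal Q_j(w)\le3t\|w\|^2$ on the orthogonal complement of $S_j$. We abort if the dimension bound fails.

Let $g_*$ be the projection of $g$ onto $S_d\otimes\mathcal Y$. Estimate its coefficients to obtain $\tilde f$ with $\|\tilde f-g_*\|_2\le\kappa$. By Chebyshev's inequality, polynomially many evaluations make all estimates valid with probability $0.95$. The nested bases give the stated matrix product.

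To prove (5.1), project each $\varphi_j$ onto $\mathcal V$. This changes $\mathbb E[(g-g_*)\bar\varphi]$ by at most $2\kappa$, and we may assume $\|\varphi_j\|_2\le1$. Put $\psi_0=1$, and decompose $\psi_{j-1}\otimes\varphi_j=\psi_j+w_j$ with $\psi_j\in S_j$ and $w_j\perp S_j$. Then $\|w_j\|_2\le1$ and
$$\varphi=\psi_d+\sum_jw_j\otimes\varphi_{j+1}\otimes\dots\otimes\varphi_d.$$
Every term of the sum is orthogonal to $S_d$. Hence
$$\|\mathbb E[(g-g_*)\bar\varphi]\|\le\sum_j\mathcal Q_j(w_j)^{1/2}\le\sqrt3\,\kappa.$$
The errors total at most $(4+\sqrt3)\kappa<6\kappa$. ∎

**Proposition 5.2 (Frequency sampler).** *Let $f\in\mathcal W$, $d\ge1$, $L\ge0$ and $0<\tau\le1/2$. After preprocessing that succeeds with probability at least $0.95$, one can draw independent vectors $\hat\xi\in\mathbb R^d$ with the following property. For every $\xi$ with $\|P_L(\chi_{-\xi}f_d)\|_2\ge\tau$,*
$$\mathbb P\Big(|\hat\xi-\xi|^2\le C\big(L+\log(1/\tau)\big)\Big)\ge(\tau e^{-L})^C.$$
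*The preprocessing and each draw have expected cost polynomial in $d$, $1/\tau$ and $\binom{d+L}{L}$.*

*Proof.* *Step 1: overlap.* Apply Lemma 5.1 with $\kappa=\frac\tau{12}\binom{d+L}{L}^{-1/2}$. Each $\chi_\xi h_\nu$ is a product function. Thus every $\xi$ in the statement satisfies $\|P_L(\chi_{-\xi}\tilde f)\|_2\ge\tau/2$. If $\tilde f=0$, there is no such $\xi$ and we return $0$.

Otherwise put $G=\mathcal B\tilde f/\|\tilde f\|_2$ and $G'=D_{i\xi}G$. Some holomorphic polynomial $P$ of degree at most $L$ and norm one has $|\langle G',P\rangle|\ge\tau/4$. By (3.3), $\|P\|_4\le2^{L/2}$. Since $\|G'\|_{4/3}\le\|G'\|_1^{1/2}$, Hölder's inequality gives
$$\int\|G\|\,|k_{-i\xi}|\,d\lambda=\|G'\|_1\ge\eta:=\tau^22^{-L-4}.$$

*Step 2: the drift.* Identify $(\mathbb C^d,\lambda)$ with $(\mathbb R^{2d},\gamma_{2d})$ as before. Let $b$ be the drift (3.1) of the polynomial density $\|G\|^2$, and put $Z=\mathcal E(b)$. The density $|k_{-i\xi}|^2$ has the constant drift $m=(0,-\sqrt2\xi)$. By Lemma 3.1(i),
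$$\mathbb P_Z\Big(\int_0^1|b_t-m|^2dt\le8\log(2/\eta)\Big)\ge\eta^2/4.$$
Draw $t$ uniformly from $[0,1]$ and $B_t$ under $\mathbb P_Z$. With probability at least $\eta^2/8$, we have $|b_t-m|^2\le16\log(2/\eta)$. Return the last $d$ coordinates of $-b_t/\sqrt2$. This procedure does not depend on $\xi$.

*Step 3: the cost.* The Bargmann transform acts separately on the matrices $M_j$. Thus $\|G\|^2$ is also a product of polynomial matrices, one for each complex coordinate. Its marginals, the function $m_t$ in (3.1), and $\nabla m_t$ are computed by taking Gaussian moments in each factor.

We draw $B_1$ one complex coordinate at a time. Each conditional density has the form $\|p(z)\|^2$, where $p$ is a vector polynomial of degree at most $K$ and norm one. By Cauchy–Schwarz it is at most $\sum_{k\le K}|z|^{2k}/k!$. This majorant is $K+1$ times the density of a law with uniform argument, under which $|z|^2$ is a mixture of gamma variables. Rejection sampling therefore needs $K+1$ trials on average.

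Finally, under $\mathbb P_Z$ we have $B_t=tB_1+\sqrt{t(1-t)}\,X$ in law, with an independent standard Gaussian $X$. ∎

For $L=0$ this is a polynomial-time Goldreich–Levin algorithm for the weighted Fourier transform. The order $\sqrt{\log(1/\tau)}$ of its radius cannot be improved uniformly in $d$. Indeed, for $f=1$ the set $\{|Ff|\ge\tau\}$ is a ball of radius $\sqrt{2\log(1/\tau)}$.

### 5.2 Coefficients and singular values

**Theorem 5.3 (Computation of the network).** *Given $Q$, $r\ge1$, $0<\varepsilon\le1/2$ and evaluations of $f\in\mathcal W$, an algorithm of expected cost at most $\Lambda^C$ returns a ReLU network $h$. With probability at least $3/4$, its size is at most $\Lambda^C$ and*
$$\|f-h\|_2\le E_r(f)+2\varepsilon.$$

*Proof.* By (3.5), Proposition 5.2 applies to every $\xi_j$ with $L=\lceil C\ell\rceil$ and $\tau=e^{-C\ell}$. Its cost is at most $\Lambda^C$. Draw $e^{C\ell}$ vectors, with $C$ large enough that each $\xi_j$ is within $\sqrt{C\ell}$ of a draw, with joint probability $0.95$. By (4.2), we may discard the draws of norm above $e^{C\ell}$. Adjoin $0$, and apply Lemma 4.2 to the resulting set.

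Now minimize
$$\Big\|f_d-\sum_ic_i\chi_{\zeta_i}\Big\|_2^2+(\varepsilon/8)^2\sum_i\|c_i\|^2.$$
Comparison with the coefficients of Lemma 4.2 shows that the minimizer has error at most $E_r(f)+5\varepsilon/8$. Comparison with $c=0$ gives $\|c\|\le8/\varepsilon$. Explicitly,
$$c=\big(\mathsf G+(\varepsilon/8)^2\mathrm{Id}\big)^{-1}\big(Ff_d(\zeta_i)\big)_i,\qquad\mathsf G_{ik}=e^{-|\zeta_i-\zeta_k|^2/2}.$$
The inverse has norm at most $64/\varepsilon^2$. Estimating the values $Ff_d(\zeta_i)$ from $\Lambda^C$ evaluations therefore gives $c$ within $\varepsilon/(8\sqrt M)$, with probability $0.95$. This adds at most $\varepsilon/8$ to the error.

Replace each plane wave by its piecewise linear interpolant along its direction. An interval of length $\Lambda^C$, mesh $\Lambda^{-C}$, and constant continuation make the total change at most $\varepsilon/4$. The result is a ReLU network of size at most $\Lambda^C$. Adding $\|f-f_d\|_2\le\varepsilon$ proves the bound. The failure probabilities total at most $1/4$. ∎

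For example, let $g$ be an integral network whose variation and second parameter moment are at most $V\ge2$. The sampling bound [1, Corollary 6.10] gives $R_N(g)\le CV^2N^{-1/2}$. By Proposition 2.4, $E_r(f)\le\|f-g\|_2+\varepsilon$ for some $r\le(V/\varepsilon)^C$. The algorithm thus returns a shallow network of error at most $\|f-g\|_2+3\varepsilon$, at cost $(V/\varepsilon)^{C\log(1/\varepsilon)}$, without knowing $g$ or its coefficient measure.

**Proposition 5.4 (Estimating the criterion).** *If $\|f\|_4\le1$, then $n^2+n$ values of $f$ suffice to estimate $E_r(f)^2$ with root-mean-square error at most $3\sqrt{r/n}$.*

*Proof.* The random vector $k_x=\mathsf Hf(x,\cdot)$ has fourth moment at most one, and its second-moment operator has eigenvalues $s_i(f)^2$. The empirical operator of $n$ independent inputs $x^i$ has root-mean-square Hilbert–Schmidt error at most $n^{-1/2}$. Its nonzero eigenvalues are those of the matrix $n^{-1}\langle k_{x^i},k_{x^j}\rangle$.

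Estimating these inner products from $n$ independent inputs $y^l$ adds an error of at most $n^{-1/2}$ in the same sense. The sum of the largest $r$ eigenvalues is $\sqrt r$-Lipschitz in the Hilbert–Schmidt norm. Subtract this sum from an estimate of $\|f\|_2^2$ based on $n$ further values. ∎

## 6. Examples and sharpness

Products of determinants have low Hankel rank but are nearly orthogonal to every neuron. They show that the factor depending on $d/\ell$ in (4.1) cannot be removed.

**Example 6.1 (Products of determinants).** Let $n=km$ and suppose $d(e^{-n})\ge kn$. Arrange the first $kn$ coordinates in $m$ matrices $X_1,\dots,X_m$ of order $k$, and put
$$p=(k!)^{-m/2}\prod_{i=1}^m\det X_i.$$
Then $\|p\|_2=1$, $4^{-n}p\in\mathcal W$, and $\mathsf Hp$ has rank at most $4^n$. Every network $h$ of size at most $N$ satisfies
$$|\langle h,p\rangle|\le CN^2(e/k)^{n/2}.\tag{6.1}$$

*Proof.* The polynomial $p$ is multilinear and homogeneous of degree $n$, and its monomials are orthonormal. Hence
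$$\|p\|_2=1,\qquad\|p\|_4\le3^{n/2},\qquad\sum_j\|\partial_{e_j}p\|_2^2\le ne^{2n}.\tag{6.2}$$
These bounds give $4^{-n}p\in\mathcal W$. Expanding $\det(X+Y)$ in complementary minors produces $\sum_j\binom kj^2\le4^k$ products, which proves the rank bound.

The polynomial $p$ lies in the $n$th Hermite chaos, and $\mathcal Bp=p$. For a unit vector $w\in\ell^2$, it follows that $\mathbb E[p\,h_n(w\cdot x)]=\sqrt{n!}\,p(w)$. Hadamard's inequality and the arithmetic–geometric mean inequality, applied to the $n$ rows, give $|p(w)|\le(k!)^{-m/2}n^{-n/2}$. Every ridge function $\phi$ therefore satisfies
$$|\langle\phi,p\rangle|\le(k!)^{-m/2}\|\phi\|_2\le(e/k)^{n/2}\|\phi\|_2.$$
The $L^2$ norms of the terms of $h$ sum to at most $CN^2$, and (6.1) follows. ∎

**Theorem 6.2 (The threshold for polynomial equivalence).** *The following conditions are equivalent.*

(i) *$q_j=O(e^{-cj})$ for some $c>0$.*

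(ii) *There is $C_Q$ such that $A_N(f)\le E_r(f)+2\varepsilon$ for all $f\in\mathcal W$, $r\ge1$, $0<\varepsilon\le1/2$ and $N\ge(r/\varepsilon)^{C_Q}$.*

(iii) *For every scalar $f\in\mathcal W$, algebraic decay of $E_r(f)$ implies algebraic decay of $A_N(f)$.*

*Proof.* Condition (i) is equivalent to $d(\varepsilon)=O(\log(1/\varepsilon))$. It then gives (ii) by Theorem 4.4. Taking $\varepsilon=1/r$ in (ii) gives (iii).

Suppose that (i) fails. For each $k$ there are arbitrarily small $\varepsilon$ with $d(\varepsilon)\ge2k\log(1/\varepsilon)$. Rounding $\log(1/\varepsilon)$ up to a multiple of $k$ gives arbitrarily large integers $n$ that are admissible in Example 6.1. Choose such integers $n_1<n_2<\dots$, with corresponding polynomials $p_k$.

By (6.2), the function $f=c_0\sum_k4^{-n_k}p_k$ lies in $\mathcal W$ for a small $c_0\in(0,1]$. Given $r$, let $k$ be the first index with $2\cdot4^{n_k}>r$. The earlier terms have total rank at most $r$. Hence $E_r(f)\le2\cdot4^{-n_k}\le4/r$.

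The $p_k$ are orthogonal. For $N=\lfloor k^{n_k/8}\rfloor$ and large $k$, (6.1) gives
$$A_N(f)\ge c_04^{-n_k}-C(e^2/k)^{n_k/4}\ge\tfrac12c_04^{-n_k}=N^{-o(1)}.$$
Thus (iii) fails. ∎

**Remark 6.3 (Stretched-exponential decay).** Let $q_j\asymp\exp(-j^{1/s})$ with $s>1$. Then $d(\varepsilon)\asymp\log^s(1/\varepsilon)$, and Theorem 4.4 gives size $(r/\varepsilon)^{O(\log\log(1/\varepsilon))}$. This order is attained. Choose an integer $t>1/(s-1)$, and apply Example 6.1 with large $k$ and
$$n=k^t,\qquad r=4^n,\qquad \varepsilon=4^{-n-1}.$$
By (6.1), approximating $4^{-n}p$ within $2\varepsilon$ requires size at least a constant times $(k/16e)^{n/4}$, which is $(r/\varepsilon)^{\Omega(\log\log(1/\varepsilon))}$.

## 7. Discussion

We close by relating the criterion to ridgelet analysis and recording what remains open.

**Main results.** The singular values of one explicit kernel control the nonlinear problem of shallow approximation from both sides. Unbounded weights and freely chosen ridge profiles can save at most a quasi-polynomial amount. Whenever a small approximant exists, one of quasi-polynomially related size can be found from values of the target.

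**Position among related results.** The direction measure of [1] is fixed before the target is seen. Our results specify how much adaptation is sufficient: polynomially many translations of one Gaussian scale mixture. Once these translations are located, sampling and a linear solve produce the network.

**Open problems.** For power-law covariances, is the correct exponent in Theorem 4.4 of order $\log\log(1/\varepsilon)$? Is bare width, with unrestricted weights, always polynomial in the Hankel rank and $1/\varepsilon$? Can a network of polynomial size be computed in polynomial time whenever one exists? Theorem 3.6 has only polynomial losses, so the remaining difficulty in our argument lies in polynomials of logarithmic degree.
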